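# Test Error from a Single Training Run: A Sharp Threshold at $\log n$ Nats per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the test error of a model trained by noisy minibatch SGD can be recovered from the training run, even when the model overfits completely. No example is held out and nothing is retrained. The architecture, the update rule and the data distribution are arbitrary. Let $J$ be the number of nats that the trajectory leaks about one of the $n$ examples. Information-theoretic generalization bounds need $J\ll1$. We give explicit weights under which the training loss converges to the test loss whenever $J\le(1-\delta)\log(n/N)$, where $N$ is the number of epochs. More strongly, examples drawn with these weights are close in total variation to a fresh validation set. The total weight is observable, and it gives an asymptotically valid two-sided bound at every noise level. For $N=n^{o(1)}$ the threshold is sharp. Above $(1+\delta)\log n$ nats there are runs for which no weighting works, and runs for which no estimator of any kind works. Minibatching is essential: a full-batch learner can defeat every estimator while leaking only $O(1)$ nats.

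## 1 Introduction

Does a training run contain enough information to tell how well its model generalizes? Litman and Guo (2026) propose that it does, whatever the network and the optimizer. Their risk formula covers one step, to first order, on a minibatch independent of the past, and they note that a second epoch breaks this independence. Their treatment of longer runs either assumes stability or refers to models trained on other datasets. This leaves open the case of most interest: many epochs, a possibly chaotic trajectory, and a training error far below the test error.

We answer the question for training with randomly sampled minibatches. An example that was never drawn is a valid test point, but after many epochs no such example remains. We therefore weight each example by the probability that, *judging from the trajectory*, it was never drawn. One Gibbs sweep per step produces suitable weights. We prove that they turn the training set into a validation set for the model that was actually trained.

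The answer depends on one quantity, the leakage $J$ per example (Table 1). The proof never compares trajectories on neighboring datasets. It holds the trajectory fixed and varies the explanation of it. For this reason no Hessian, Lipschitz constant or parameter count appears.

| Leakage | Generalization gap | Test error from the run |
|---|---|---|
| $J\to0$ | vanishes (known) | the training loss |
| $1\ll J\le(1-\delta)\log n$ | can tend to $1$ (Theorem 6.1) | **the weighted training loss** (Theorem 5.2) |
| $J\ge(1+\delta)\log n$ | can tend to $1$ | **not recoverable in general** (Theorems 6.1, 6.2) |

**Table 1.** The three regimes, for $n^{o(1)}$ epochs and batch size $o(n/\log n)$.

## 2 Related Work

**Bounds for noisy training.** Stability and information arguments bound the generalization gap of noisy gradient methods (Mou et al., 2018; Pensia et al., 2018; Negrea et al., 2019). So do the transfer theorems of adaptive data analysis (Bassily et al., 2016; Blanc, 2023). These results certify that training and test loss are close. They cannot locate the test loss in the middle row of Table 1, where the two can be far apart. Gastpar et al. (2024a,b) ask which algorithms admit *tight* bounds. They prove impossibility results for overparameterized classes and show that loss stability is sufficient. We give a tight bound for noisy SGD without that hypothesis.

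**Risk estimates along a trajectory.** Consistent estimates are known for linear models with random design (Bellec and Tan, 2024; Patil et al., 2024), and for networks of bounded width on inputs with independent coordinates (Han and Imaizumi, 2025). Lovig (2026) uses approximate message passing to modify the optimizer so that training error tracks test error. These works need no injected noise, but they rely on specific models of the data and the predictor. We need randomized updates and no such model.

**Out-of-bag and importance weights.** Our estimator generalizes the out-of-bag estimate of Breiman (1996). Replacing retraining by a likelihood ratio comes from Bayesian importance-sampling cross-validation (Gelfand et al., 1992; Vehtari et al., 2017). Randomization is also used to preserve information in selective inference (Tian and Taylor, 2018). The identity for a *single* example is elementary, and controls only an average over runs. The new step is to show that the weights of different examples decouple, which gives the risk of the *realized* run. The parity construction in Theorem 6.2 adapts an idea of Elder (2016).

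## 3 Minibatch Training and Leakage

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $\mathcal D$, with $n\ge3$. At step $t=1,\dots,T$ the batch $B_t\subseteq[n]$ contains each index independently with probability $q\le1/2$. We write
$$b=qn\quad\text{(mean batch size)},\qquad N=qT\ge1\quad\text{(number of epochs)}.$$

**Definition 3.1 (Minibatch algorithm).** The algorithm starts from a seed $Y_0$ independent of $S$. At step $t$ it receives a message $Y_t\sim Q_t(\cdot\mid B_t)$. The law $Q_t(\cdot\mid A)$ may depend arbitrarily on $Y_0,\dots,Y_{t-1}$ and on $(Z_i)_{i\in A}$. The trajectory $Y=(Y_0,\dots,Y_T)$ determines an evaluation loss $\ell_Y(z)\in[0,1]$. The *population risk* is the random variable
$$R=\int\ell_Y\,d\mathcal D .$$

**Definition 3.2 (Leakage).** The leakage is $J=\sum_t\iota_t$, where
$$\iota_t=\sup\ \mathrm{KL}\Big(Q_t(\cdot\mid A)\ \Big\|\ (1-q)\,Q_t(\cdot\mid A)+q\,Q_t(\cdot\mid A\cup\{i\})\Big).$$
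The supremum is over histories, datasets, sets $A$ and indices $i\notin A$.

**Noisy SGD.** The main example is
$$Y_t=\sum_{i\in B_t}g_t(Z_i)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I), \tag{1}$$
where $g_t(z)$ is the per-example gradient at the current weights. The next weights may be any function of the messages so far. This includes stochastic gradient Langevin dynamics, DP-SGD (Abadi et al., 2016), and their versions with momentum or Adam.

If $\|g_t\|\le G$ and $s=G/\sigma$, then
$$J\le T\,\mathrm{KL}\big(\mathcal N(0,1)\,\big\|\,(1-q)\mathcal N(0,1)+q\,\mathcal N(s,1)\big)\le\frac{Tq^2(e^{s^2}-1)}{2(1-q)^2}. \tag{2}$$
The second inequality uses $-\log(1+x)\le-x+x^2/(2(1-q)^2)$ for $x\ge-q$. Pinsker's inequality bounds the expected generalization gap by $O(\sqrt J)$.

## 4 Soft Out-of-Bag Weights

The following procedure runs alongside training, or afterwards on a record of it. It does not affect the trajectory. We write $Q_t(y\mid A)$ for densities with respect to a common dominating measure.

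**Algorithm 1.** Fix a cap $\tau\in[1/n,1]$ and start from $p_i=1/n$. For $t=1,\dots,T$:

1. Set $A\leftarrow B_t$.
2. For $i=1,\dots,n$ in order, remove $i$ from $A$ if it is present, and compute
$$m_i=\frac{Q_t(Y_t\mid A)}{(1-q)\,Q_t(Y_t\mid A)+q\,Q_t(Y_t\mid A\cup\{i\})}.$$
Then insert $i$ into $A$ with probability $1-(1-q)m_i$.
3. Set $p_i\leftarrow\min(\tau,\,p_im_i)$ for all $i$.
4. If $\sum_ip_i>1$, divide $p$ by its sum.

Output the weights $p$, their *mass* $W=\sum_ip_i$, and the estimate
$$\widehat R=\frac1W\sum_ip_i\,\ell_Y(Z_i).$$
If $W=0$, we interpret $p/W$ as uniform.

For noisy SGD, put $g_i=g_t(Z_i)$ and keep the running residual $e=Y_t-\sum_{j\in A}g_j$. Then
$$m_i=\Big(1-q+q\exp\big((\langle e,g_i\rangle-\tfrac12\|g_i\|^2)/\sigma^2\big)\Big)^{-1}.$$
A sweep therefore costs one gradient evaluation per example. If the message reveals the batch, then $m_i=\mathbf 1\{i\notin B_t\}/(1-q)$, and $\widehat R$ is the out-of-bag estimate.

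Our first result assumes nothing about the noise. It says that the weighted training set is approximately dominated by fresh data. Throughout, $C$ and $c$ denote positive absolute constants, and
$$\eta=\sqrt{(q+N\tau)\log n}.$$

**Theorem 4.1 (Domination by fresh data).** For every minibatch algorithm, every $\mathcal D$, every $1\le k\le n$, and every measurable $\varphi$ with values in $[0,1]$,
$$\mathbb E\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\,\varphi(Y,Z_{i_1},\dots,Z_{i_k})\ \le\ \mathbb E\,\varphi(Y',Z'_1,\dots,Z'_k)+Ck^3\eta .$$
Here $Y'$ is the trajectory of a run with $k$ random examples deleted, and $Z'\sim\mathcal D^k$ is independent of $Y'$.

*Sketch.* For a set $I$ of examples there is an exact likelihood ratio for the hypothesis that none of them was ever drawn. We show that it is close to the product of their weights. The obstacle is that gradients of different examples can be strongly aligned. Minibatch noise masks exactly these shared directions: the covariance of $(m_1,\dots,m_n)$ has operator norm at most $8q$, whatever the gradients are. An entropy argument bounds the weighted diagonal of this covariance, summed over the run, by $O(\log n)$. The full proof is in Appendix B.

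**Corollary 4.2 (A two-sided generalization bound).** For every minibatch algorithm, $\varepsilon\in(0,1)$ and $1\le k\le n$,
$$\sum_ip_i\ell_Y(Z_i)-\varepsilon\ \le\ R\ \le\ \sum_ip_i\ell_Y(Z_i)+(1-W)+\varepsilon \tag{3}$$
with probability at least $1-2(1+\varepsilon)^{-k}-Ck^3\varepsilon^{-k}\eta$. For fixed $\varepsilon$, the coverage thus tends to one as $\eta\to0$, uniformly over algorithms and distributions.

*Proof.* Write $R_y=\int\ell_y\,d\mathcal D$, and apply Theorem 4.1 to
$$\varphi(y,z_1,\dots,z_k)=\prod_{a=1}^k\frac{\varepsilon\,\ell_y(z_a)}{R_y+\varepsilon}.$$
Since $R_y/(R_y+\varepsilon)\le1/(1+\varepsilon)$, we get
$$\mathbb E\Big(\frac{\sum_ip_i\ell_Y(Z_i)}{R+\varepsilon}\Big)^k\le(1+\varepsilon)^{-k}+Ck^3\varepsilon^{-k}\eta .$$
Markov's inequality gives the lower bound in (3). The same argument for $1-\ell_Y$ gives the upper bound. ∎

The width of the interval is $1-W+2\varepsilon$. A run can therefore certify its own estimate, with no prior bound on gradients or leakage.

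## 5 Population Risk below the Threshold

It remains to show that little mass is lost.

**Proposition 5.1 (Missing mass).** For every $\alpha>0$,
$$\mathbb E(1-W)\le(\tau n)^{-\alpha}\exp\big(\alpha(1+\alpha)2^\alpha J\big)+6\sqrt{N\tau}.$$

**Theorem 5.2 (The training set contains a validation set).** Let $\delta\in(0,1)$ and $N\le n$, and suppose that
$$J\le(1-\delta)\log(n/N).$$
Run Algorithm 1 with $\tau=n^{-1}(n/N)^{1-\delta/2}$, and put
$$\Delta=\sqrt{\log n}\,\Big[(b/n)^{1/2}+(N/n)^{\delta^2/48}\Big].$$
Draw $i_1,\dots,i_k$ independently from $p/W$. Then, for every $\mathcal D$,
$$\mathrm{TV}\Big(\mathrm{Law}(Y,Z_{i_1},\dots,Z_{i_k}),\ \mathrm{Law}(Y)\otimes\mathcal D^k\Big)\le Ck^3\Delta, \tag{4}$$
and
$$\mathbb E(\widehat R-R)^2\le C\Delta. \tag{5}$$

Both results are proved in Appendix C.

**What the validation set provides.** If $b,N\le n^{1-\gamma}$ for some $\gamma>0$, then (4) supplies polynomially many validation points. This holds even if every one of them was trained on many times. They are nearly independent of the *whole* trajectory. Hence any guarantee for a procedure that uses $k$ held-out points transfers, with additional failure probability $Ck^3\Delta$. Examples are choosing a stopping time, calibrating the model, and split conformal prediction.

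**Smaller leakage.** If $J=o(\log n)$, take $\tau=n^{\varepsilon-1}$ and $\alpha=1/\varepsilon$ for a fixed $\varepsilon\in(0,1)$. The same proof gives $\mathbb E(\widehat R-R)^2\le n^{\varepsilon}\sqrt{(b+N)/n}$ for large $n$.

## 6 Impossibility above the Threshold

In this section $n\to\infty$, and $q,T,G,\sigma$ may depend on $n$. For noisy SGD, $J$ denotes the middle expression in (2), which our examples attain. For $\sigma=0$ it equals $T\log\frac1{1-q}$.

The first result shows that Theorem 5.2 covers complete overfitting, and that its threshold cannot be raised.

**Theorem 6.1 (No weighting works).** For all parameters with $\sigma>0$ and $J\to\infty$, there is an instance of (1) whose training loss tends to $0$ and whose population risk tends to $1$, in probability. If $J\ge(1+\delta)\log n$, then with probability tending to one *every* training example has loss $0$.

By an *estimator* we now mean any randomized function of the sample, the batches and the trajectory. It may know the algorithm and the loss, and it may retrain without limit. It does not know $\mathcal D$.

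**Theorem 6.2 (No estimator works).** Suppose that either $\sigma=0$ and $J\ge(1+\delta)\log n$, or $\sigma>0$ and $J\ge C\log n$. For large $n$ there is an instance of (1) such that every estimator $\widetilde R$ satisfies, for some $\mathcal D$,
$$\mathbb P\big(|\widetilde R-R|\ge1/5\big)\ge1/5 .$$

So no validation-free formula can give the realized risk for all models and optimizers unless the leakage is restricted. Restricting the leakage alone is not enough either.

**Theorem 6.3 (Minibatching is essential).** For every even $n$ there is an algorithm with $q=T=1$ and $J\le\log16$ such that every estimator satisfies, for some $\mathcal D$,
$$\mathbb P\big(|\widetilde R-R|\ge1/6\big)\ge1/3 .$$
This algorithm is $(\log16)$-differentially private.

The proofs are in Appendix D.

## 7 Conclusion

A noisy minibatch run can overfit completely and still reveal its own test error. Overfitting becomes possible at a constant number of nats per example, but the test error stays observable up to $\log n$ nats.

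Several limits remain. The exponents are not optimized, and we make no claim of numerical usefulness at present dataset sizes. A sweep costs as much as a full-batch gradient. For polynomially many epochs, the range between $\log(n/N)$ and $\log n$ is open. With Gaussian noise and $n^{o(1)}$ epochs, the threshold is exact for weightings, but is determined only up to a constant factor for arbitrary estimators. Finally, the impossibility results use artificial models, so particular architectures may allow more.

## Appendix A: Summary of Assumptions and Notation

| Assumption | Where used | Role |
|---|---|---|
| i.i.d. examples | Theorem 4.1 | A deleted example is a fresh draw |
| Independent batch inclusions | Lemma B.1 | Bounds the covariance of the updates |
| Loss in $[0,1]$ | Corollary 4.2 and (5) | Converts closeness of laws into risk estimates |
| Bound on $J$ | Section 5 only | Keeps the mass near one |

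All spaces are standard Borel. Let $\mathcal F_t$ be generated by $S$, $Y_0$, and all batches, messages and sweep coins through step $t$. We write
$$\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}],\qquad \overline X=\mathbb E[X\mid\mathcal F_{t-1},Y_t].$$
Within one step we omit the index $t$, and $p$ denotes the weights *before* the step. They are $\mathcal F_{t-1}$-measurable and satisfy
$$0\le p_i\le\tau,\qquad\sum_ip_i\le1,\qquad\|p\|_2^2\le\tau .$$
Let $A'$ be the set at the end of the sweep, and define
$$x_i=m_i-1,\qquad\chi_i=\frac{\mathbf 1\{i\notin A'\}}{1-q}-1,\qquad V=\sum_ip_ix_i^2 .$$
Both $x_i$ and $\chi_i$ lie in $[-1,2q]$.

## Appendix B: Soft Out-of-Bag Weights: Proofs

### B.1 One Sweep

**Intuition.** The true batch is already a sample from the posterior over batches. A Gibbs sweep started there is stationary, so it does not need to mix.

**Lemma B.1.** Conditionally on $\mathcal F_{t-1}$, the following hold.

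(a) The pair $(A',Y_t)$ has the law of $(B_t,Y_t)$. The conditional mean of $\chi_i$, given everything before the $i$-th coin of the sweep, is $x_i$.

(b) $\mathbb E_tx_i=0$. For every $\mathcal F_{t-1}$-measurable $a\in\mathbb R^n$,
$$\mathbb E_t\langle a,\chi\rangle^2\le2q\|a\|_2^2,\qquad\mathbb E_t\langle a,x\rangle^2\le8q\|a\|_2^2 .$$

(c) $\mathbb E_t[m_i\log m_i]\le\iota_t$.

*Proof.* By Bayes' rule, $(1-q)m_i$ is the probability that $i$ is absent, given $Y_t$ and the other memberships. Each update thus resamples one membership from its conditional law, and preserves the joint law of the set and $Y_t$. This proves (a).

By (a), the $\chi_i$ are independent and centered, with variance $q/(1-q)\le2q$. Hence $\mathbb E_tx_i=0$. The variables $\chi_i-x_i$ are martingale differences in $i$, each with second moment at most $2q$. So both $\langle a,\chi\rangle$ and $\langle a,\chi-x\rangle$ have $L^2$ norm at most $\sqrt{2q}\,\|a\|_2$. The triangle inequality gives (b).

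Finally, given the set $A$ used to compute $m_i$, the law of $Y_t$ is the mixture in Definition 3.2. The number $m_i$ is the density of $Q_t(\cdot\mid A)$ with respect to that mixture. This proves (c). ∎

**Lemma B.2 (Total fluctuation).** For every minibatch algorithm, $\mathbb E\sum_tV_t\le4\log(2en)$.

*Proof.* The function $\phi(u)=u\log\frac{u}{2e\tau}$ is nonpositive and decreasing on $[0,2\tau]$. On $[0,2]$ we have $m\log m-m+1\ge(m-1)^2/4$. Since $\mathbb E_tm_i=1$,
$$\mathbb E_t\sum_i\phi(p_im_i)=\sum_i\phi(p_i)+\sum_ip_i\,\mathbb E_t[m_i\log m_i]\ \ge\ \sum_i\phi(p_i)+\tfrac14\mathbb E_tV .$$
We have $p_im_i\le2\tau$. Capping and rescaling lower the weights, so they can only increase $\sum_i\phi$. This potential starts at $-\log(2e\tau n)$ and is never positive. Summing over $t$ proves the claim. ∎

### B.2 Decoupling within a Step

**Intuition.** Deleting several examples has almost the same effect on the likelihood as deleting them one at a time. The discrepancy always involves a second example, and a typical second example is in the batch only with probability $q$.

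Assume $kq\le1/4$. In this appendix $I$ ranges over ordered $k$-tuples of *distinct* indices, which we also treat as sets. Define
$$p_I=\prod_{i\in I}p_i,\qquad u_I=\prod_{i\in I}m_i,\qquad r_I=\mathbb E_tu_I-1,$$
and
$$h_I=\overline{\prod_{i\in I}(1+\chi_i)}=\frac{\mathbb P(B_t\cap I=\emptyset\mid\mathcal F_{t-1},Y_t)}{(1-q)^k}.$$
The last equality is Lemma B.1(a). Thus $h_I$ is the exact likelihood ratio of $Y_t$ for deleting $I$.

Set $v_I=u_Ih_I/\overline{u_I}$, with $v_I=h_I$ when $\overline{u_I}=0$. Then $\overline{v_I}=h_I$ and $\mathbb E_tv_I=1$.

Any product of at most $k$ factors of the form $1+x_i$ or $1+\chi_i$ lies in $[0,e^{1/2}]\subset[0,2)$. Also $u_I\ge1-\sum_{i\in I}x_i^-$, and $\mathbb E_tx_i^-=\mathbb E_tx_i^+\le2q$. Hence $-1/2\le r_I<1$.

**Lemma B.3.** Put $\epsilon_t=q\,\mathbb E_tV+q\tau$. Then
$$\sum_Ip_I|r_I|\le Ck^2\sqrt{q\tau\,\mathbb E_tV}+Ck^3\epsilon_t, \tag{6}$$
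$$\sum_Ip_I\,\mathbb E_t\big(\sqrt{u_I}-\sqrt{v_I}\big)^2\le Ck^5\epsilon_t . \tag{7}$$

*Proof.* **A moment bound.** Let
$$y_i=|x_i|+|\chi_i|\le2,\qquad U=\sum_ip_iy_i,\qquad X=|\langle p,x+\chi\rangle| .$$
Since $|u|\le4q-u$ for $u\le2q$, we have $V\le U\le8q+X$. Considering the cases $X\le8q$ and $X>8q$ separately gives
$$UV\le16qV+4X^2 .$$
The same argument applies to $\overline U,\overline V,\overline X$. Lemma B.1(b) gives $\mathbb E_t\overline X^{\,2}\le\mathbb E_tX^2\le18q\tau$. Therefore
$$\mathbb E_t[UV]\le72\,\epsilon_t,\qquad\mathbb E_t[\overline U\,\overline V]\le72\,\epsilon_t . \tag{8}$$

**Proof of (6).** With all indices in $I$, telescoping gives
$$u_I=1+\sum_jx_j\prod_{i<j}(1+x_i). \tag{9}$$
Applying the same identity twice more to the inner products yields
$$\Big|u_I-1-\sum_jx_j-\sum_{i<j}x_ix_j\Big|\le2\sum_{l<i<j}|x_lx_ix_j| .$$
Let $K=\mathbb E_t[xx^\top]$. Take expectations, multiply by $p_I$ and sum over $I$:
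$$\sum_Ip_I|r_I|\le k^2\sum_{i,j=1}^np_ip_j|K_{ij}|+k^3\,\mathbb E_t\Big(\sum_{i=1}^np_i|x_i|\Big)^3 .$$
The cube is at most $UV$ by Cauchy–Schwarz, so (8) controls the second term.

For the first term, Lemma B.1(b) says that $K$ is positive semidefinite with operator norm at most $8q$. Hence $\sum_jK_{ij}^2\le8qK_{ii}$, and
$$\sum_{i,j}p_ip_j|K_{ij}|\le\Big(\sum_{i,j}p_ip_jK_{ij}^2\Big)^{1/2}\le\sqrt{8q\tau\,\mathbb E_tV}.$$

**Proof of (7).** Telescope $\prod(1+\chi_i)$ as in (9). The variables $\chi_i$ with $i<j$ are determined before coin $j$, so Lemma B.1(a) gives
$$h_I=1+\sum_j\overline{x_j\prod_{i<j}(1+\chi_i)} .$$
Comparing this with (9),
$$|\overline{u_I}-h_I|\le2\,\overline\Gamma,\qquad\text{where}\quad\Gamma=\sum_{i,j\in I,\ i\ne j}y_i|x_j| .$$
By the definition of $v_I$, we have $\mathbb E_t(\sqrt{u_I}-\sqrt{v_I})^2=\mathbb E_tH_I$, where $H_I=(\sqrt{\overline{u_I}}-\sqrt{h_I})^2$. We bound $H_I$ in two cases.

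If $\overline{u_I}\ge1/2$, then Jensen's inequality and Cauchy–Schwarz give
$$H_I\le2(\overline{u_I}-h_I)^2\le8\,\overline{\Gamma^2}\le16k^2\sum_{i,j\in I,\ i\ne j}\overline{y_ix_j^2}.$$

If $\overline{u_I}<1/2$, then $\sum_{j\in I}\overline{|x_j|}>1/2$. So some $j_0\in I$ has $4k^2\,\overline{x_{j_0}^2}>1$. Every pair in $\Gamma$ contains an index other than $j_0$, whence $\Gamma\le4k\sum_{i\in I\setminus\{j_0\}}y_i$. Consequently
$$H_I\le|\overline{u_I}-h_I|\le8k\sum_{i\in I\setminus\{j_0\}}\overline{y_i}\le32k^3\sum_{i,j\in I,\ i\ne j}\overline{y_i}\ \overline{x_j^2}.$$

Add the two bounds, multiply by $p_I$ and sum:
$$\sum_Ip_IH_I\le16k^4\,\overline{UV}+32k^5\,\overline U\,\overline V .$$
Now apply (8). ∎

### B.3 From Steps to the Trajectory

**Intuition.** Adding total variation errors over steps would lose the cancellation between steps. We add squared errors instead, in a divergence whose growth is controlled by the computed weights alone.

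For $a,a'\ge0$ put $D(a,a')=(a-a')^2/(a+a')$. We use the convention $0/0=0$.

**Lemma B.4.** If $u,v\ge0$ are random variables with mean one, then
$$\mathbb E\,D(au,a'v)\le D(a,a')+8a\,\mathbb E(\sqrt u-\sqrt v)^2 .$$

*Proof.* Write $D(a,a')=a+a'-4f(a,a')$, where $f(a,a')=aa'/(a+a')\le a$. The claim is immediate if $aa'=0$. Otherwise let $\vartheta=a'/(a+a')$. Direct multiplication verifies that
$$\frac{f(au,a'v)}{f(a,a')}=\frac{uv}{(1-\vartheta)u+\vartheta v}=\vartheta u+(1-\vartheta)v-\frac{\vartheta(1-\vartheta)(u-v)^2}{(1-\vartheta)u+\vartheta v}.$$
The last fraction is at most $(u-v)^2/(u+v)\le2(\sqrt u-\sqrt v)^2$. Take expectations. ∎

**Proof of Theorem 4.1.** The left side is at most one. We may therefore assume $\eta\le1$ and $kq\le1/4$. Lemma B.2 and Cauchy–Schwarz give
$$\mathbb E\sum_t\epsilon_t\le C\eta^2,\qquad\mathbb E\sum_t\sqrt{q\tau\,\mathbb E_tV_t}\le\sqrt{4N\tau\log(2en)}\le C\eta . \tag{10}$$

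**Step 1: the exact change of measure.** For fixed $I$, the product $\prod_tv_{t,I}$ is the terminal value of a nonnegative martingale that starts at one. It defines a probability measure $\mathbb P_I$ under which $(S,Y_0)$ keeps its law.

Under $\mathbb P_I$, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ has density $h_{t,I}$ with respect to the original one. It is thus the law obtained by sampling the batch from $[n]\setminus I$. This law depends only on the earlier messages and on $(Z_i)_{i\notin I}$. So, under $\mathbb P_I$, the trajectory is a run with $I$ deleted, and $Z_I\sim\mathcal D^k$ is independent of it. There are at most $n^k$ tuples, so
$$n^{-k}\sum_I\mathbb E\Big[\varphi(Y,Z_I)\prod_tv_{t,I}\Big]\le\mathbb E\,\varphi(Y',Z'). \tag{11}$$

**Step 2: two comparison processes.** Let $p_{t,I}$ be the product of the weights after step $t$. Capping and rescaling only shrink weights. Hence $p_{t,I}=\theta_{t,I}\,u_{t,I}\,p_{t-1,I}$ for some $\mathcal F_t$-measurable $\theta_{t,I}\in[0,1]$.

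We now suppress $I$, so that $p_t$ means $p_{t,I}$. Put $\tilde u_t=u_t/(1+r_t)$, which has conditional mean one. Starting from $a_0=a'_0=n^{-k}$, define
$$a_t=\theta_t(1-|r_t|)\,\tilde u_t\,a_{t-1},\qquad a'_t=\theta_t(1-|r_t|)\,v_t\,a'_{t-1}.$$
Then $a_t\le p_t$ and $a'_T\le n^{-k}\prod_tv_t$.

**Step 3: $p$ is close to $a$.** We have
$$p_t-a_t=\theta_t\big[p_{t-1}u_t-(1-|r_t|)\,a_{t-1}\tilde u_t\big],$$
and the bracket is nonnegative. Dropping $\theta_t$ and taking expectations,
$$\mathbb E_t(p_t-a_t)\le p_{t-1}-a_{t-1}+2p_{t-1}|r_t| .$$
Sum over $t$ and $I$, and use (6) and (10):
$$\sum_I\mathbb E(p_T-a_T)\le Ck^3\eta . \tag{12}$$

**Step 4: $a$ is close to $a'$.** Let $\|\cdot\|$ be the $L^2$ norm conditional on $\mathcal F_{t-1}$. Since $\|\sqrt{v_t}\|=1$,
$$\big\|\sqrt{\tilde u_t}-\sqrt{u_t}\big\|=\big|\,1-\|\sqrt{u_t}\|\,\big|\le\big\|\sqrt{u_t}-\sqrt{v_t}\big\| .$$
Thus $\|\sqrt{\tilde u_t}-\sqrt{v_t}\|\le2\|\sqrt{u_t}-\sqrt{v_t}\|$.

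The function $D$ is homogeneous of degree one, so the common factor $\theta_t(1-|r_t|)\le1$ can only decrease it. Lemma B.4 and $a_{t-1}\le p_{t-1}$ give
$$\mathbb E_tD(a_t,a'_t)\le D(a_{t-1},a'_{t-1})+32\,p_{t-1}\,\mathbb E_t(\sqrt{u_t}-\sqrt{v_t})^2 .$$
By (7) and (10), $\sum_I\mathbb E\,D(a_T,a'_T)\le Ck^5\eta^2$. Also $\sum_I\mathbb E(a_T+a'_T)\le2$. Cauchy–Schwarz now yields
$$\sum_I\mathbb E|a_T-a'_T|\le Ck^{5/2}\eta . \tag{13}$$

**Step 5: conclusion.** Tuples with a repeated index have total weight at most $k^2\tau\le k^2\eta$. For the other tuples, (12) and (13) let us replace $p_{T,I}$ by $a'_{T,I}$ at total cost $Ck^3\eta$. The bound $a'_T\le n^{-k}\prod_tv_t$ and (11) finish the proof. ∎

## Appendix C: Population Risk below the Threshold: Proofs

**Intuition.** A weight starts at $1/n$. The examples that carry the mass have their weights multiplied by at most about $e^J$. The cap therefore rarely binds when $e^J\ll\tau n$.

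**Proof of Proposition 5.1.** Let $c_t$ and $d_t$ be the masses removed at step $t$ by capping and by rescaling. Here $p_t$ denotes the weight vector after step $t$. The mass after that step is
$$W_t=1+M_t-\sum_{s\le t}(c_s+d_s),\qquad M_t=\sum_{s\le t}\langle p_{s-1},x_s\rangle .$$
By Lemma B.1(b), $M$ is a martingale with $M_0=0$ and $\mathbb EM_T^2\le8N\tau$. In particular, $\mathbb E(1-W)=\mathbb E\sum_t(c_t+d_t)$.

*Rescaling.* At the last step with $d_t>0$, if there is one, $W_t=1$. Hence $\sum_td_t\le\max_t|M_t|$. Doob's inequality gives
$$\mathbb E\sum_td_t\le2\sqrt{8N\tau}\le6\sqrt{N\tau}.$$

*Capping.* Put $\gamma=\alpha(1+\alpha)2^\alpha$. For $m\in[0,2]$,
$$m^{1+\alpha}-1-(1+\alpha)(m-1)\le\gamma\,(m\log m-m+1).$$
Indeed, both sides vanish to first order at $m=1$, and their second derivatives are ordered. Lemma B.1 then gives $\mathbb E_tm_i^{1+\alpha}\le e^{\gamma\iota_t}$.

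Let $\Psi_t=\sum_ip_{t,i}^{1+\alpha}$. Capping reduces this sum by at least $\tau^\alpha c_t$, and rescaling does not increase it. So
$$\mathbb E_t[\Psi_t+\tau^\alpha c_t]\le e^{\gamma\iota_t}\Psi_{t-1}.$$
Divide by $\exp(\gamma\sum_{s\le t}\iota_s)$, take expectations and sum over $t$. Since $\Psi_0=n^{-\alpha}$, we obtain $\mathbb E\sum_tc_t\le(\tau n)^{-\alpha}e^{\gamma J}$. ∎

**Proof of Theorem 5.2.** We may assume $k\le n$, since (4) is otherwise trivial.

Take $\alpha=\delta/12$. Then $(1+\alpha)2^\alpha\le1+\delta/4$, and
$$(1+\delta/4)(1-\delta)-(1-\delta/2)\le-\delta/4 .$$
The first term in Proposition 5.1 is therefore at most $(N/n)^{\delta^2/48}$. Also $N\tau=(N/n)^{\delta/2}$. Hence $\eta+\mathbb E(1-W)\le C\Delta$.

Replacing $p$ by $p/W$ adds mass $1-W^k\le k(1-W)$ to the product weights. So Theorem 4.1 gives, for every $\varphi$ with values in $[0,1]$,
$$\mathbb E\,\varphi(Y,Z_{i_1},\dots,Z_{i_k})\le\mathbb E\,\varphi(Y',Z')+Ck^3\Delta .$$
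The law of $(Y,Z_{i_1},\dots,Z_{i_k})$ is thus within $Ck^3\Delta$ of $\mathrm{Law}(Y')\otimes\mathcal D^k$ in total variation. Taking marginals, the same bound holds between the laws of $Y$ and $Y'$. The triangle inequality proves (4).

For (5), take $k=2$ and
$$\psi(y,z_1,z_2)=(\ell_y(z_1)-R_y)(\ell_y(z_2)-R_y)\in[-1,1].$$
Its mean is $\mathbb E(\widehat R-R)^2$ under the first law in (4), and zero under the second. ∎

## Appendix D: Impossibility above the Threshold: Proofs

**Intuition.** With $J$ nats, a membership test can reject almost all fresh points while missing only a fraction of about $e^{-J}$ of the members. Beyond $J=\log n$ it misses none.

### D.1 A Lookup Table

Let the instance space $\mathcal Z$ be finite. Use one parameter $w_z$ per instance and the training loss $Gw_z$, so that $g_t(z)=Ge_z$. For $\sigma>0$, let the optimizer accumulate, coordinate by coordinate,
$$\Lambda_z=\sum_t\log m(Y_{t,z}),\qquad m(y)=\Big(1-q+q\,e^{(Gy-G^2/2)/\sigma^2}\Big)^{-1}.$$
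The function $m$ is the density of $\mathcal N(0,\sigma^2)$ with respect to the mixture $\mu=(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(G,\sigma^2)$. It takes values in $[0,2]$, where
$$m\log^2m\le C(m\log m-m+1)\le C'(\sqrt m-1)^2 .$$

Condition on $S$. If $z$ occurs exactly once in $S$, the variables $Y_{t,z}$ are i.i.d. from $\mu$, so
$$\mathbb Ee^{\Lambda_z}=1. \tag{14}$$
If $z$ does not occur, they are i.i.d. from $\mathcal N(0,\sigma^2)$, so
$$\mathbb E\Lambda_z=J,\qquad\operatorname{Var}\Lambda_z\le CJ,\qquad\mathbb Ee^{-\Lambda_z/2}=\Big(1-\tfrac12\mathbb E_\mu(\sqrt m-1)^2\Big)^T\le e^{-cJ}. \tag{15}$$

**Proof of Theorem 6.1.** Let $\mathcal D$ be uniform on $n^3$ points. With probability at least $1-1/n$ the sample has no repeats, and we condition on such a sample. Set
$$\ell_Y(z)=\mathbf 1\{\Lambda_z>J-J^{2/3}\}.$$
By (15) and Chebyshev's inequality, $\mathbb ER\ge1-n^{-2}-CJ^{-1/3}$, which tends to $1$. By (14) and Markov's inequality, each training example has loss $1$ with probability at most $e^{-J+J^{2/3}}$. This tends to zero, and it is $o(1/n)$ when $J\ge(1+\delta)\log n$. ∎

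### D.2 One Missing Equation

**Proof of Theorem 6.2.** Fix vectors $a(1),\dots,a(n^4)\in\mathbb F_2^{n+1}$ such that
$$\Big|n^{-4}\sum_x(-1)^{\langle\theta,a(x)\rangle}\Big|\le\beta:=2n^{-3/2}\qquad\text{for all }\theta\ne0 .$$
Random vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Expanding the indicator of a subspace in characters shows that a subspace of codimension $r$ contains at most a fraction $2^{-r}+\beta$ of these vectors.

Let $\mathcal D_\theta$ be the law of $(x,\langle\theta,a(x)\rangle)$ for uniform $x\in[n^4]$. Give $\theta$ the uniform prior, and run the lookup table on $\mathcal Z=[n^4]\times\mathbb F_2$.

The trajectory determines the set of training examples with probability $1-o(1)$:

- If $\sigma=0$, each message reveals its batch. The probability that some example is never drawn is at most $n(1-q)^T=ne^{-J}\to0$.
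- If $\sigma>0$, use the set $\{z:\Lambda_z\le2\log n\}$. The sample has no repeats with probability $1-o(1)$. Then (14) and (15) bound the probability of any mistake by $1/n+2n^5e^{-cJ}$, which tends to zero when $C$ is large.

The learner outputs the lexicographically first $\hat\theta$ consistent with the recovered set, or $0$ if there is none. It is evaluated by classification error.

The vectors $a(x_1),\dots,a(x_n)$ are linearly dependent with probability at most $\sum_{r=2}^{n+1}(2^{-r}+\beta)\le\frac12+o(1)$. So, with probability at least $\frac12-o(1)$, they are independent and recovery succeeds. This event is determined by $(S,Y)$.

On this event exactly two values of $\theta$ are consistent with the sample, and $\hat\theta$ is one of them. Everything the estimator sees is conditionally independent of $\theta$ given $S$, so the two values remain equally likely. The risk is $0$ for one of them and at least $(1-\beta)/2$ for the other. For large $n$, every estimate is at distance at least $1/5$ from one of these two numbers.

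The failure probability, averaged over the prior, is therefore at least $\frac14-o(1)$. Some $\theta$ attains at least this average. ∎

### D.3 A Full-Batch Counterexample

**Proof of Theorem 6.3.** Let $Z\in\{0,1\}^d$ have independent coordinates with means $\theta_1,\dots,\theta_d$. Under the prior, these means are independent and uniform on $\{1/3,2/3\}$.

Given a batch $A$, the algorithm computes $D_j=\sum_{i\in A}(2Z_{ij}-1)$ and outputs the index $j$ with probability proportional to $4^{-|D_j|}$. This is an exponential mechanism (McSherry and Talwar, 2007). Adding or removing one example changes every output probability by a factor of at most $16$. This gives the privacy claim and $J\le\log16$. The loss of output $j$ at $z$ is $z_j$, so $R=\theta_j$.

On the full sample and under the prior, the $D_j$ are i.i.d. and even. They satisfy
$$\mathbb P(D_j=2r)=\binom n{n/2+r}\Big(\frac29\Big)^{n/2}\frac{2^r+2^{-r}}2\le2^{|r|}\,\mathbb P(D_j=0).$$
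By the law of large numbers, as $d\to\infty$ the probability of selecting an index with $D_j=0$ tends to
$$\frac{\mathbb P(D_1=0)}{\mathbb E\,4^{-|D_1|}}\ \ge\ \Big(1+2\sum_{r\ge1}8^{-r}\Big)^{-1}=\frac79 .$$
Fix $d$ so that this probability is at least $2/3$.

On that event, given everything the estimator sees, $R$ is equally likely to be $1/3$ or $2/3$. So the estimator errs by at least $1/6$ with probability at least $1/3$ under the prior, and hence for some $\mathcal D$. ∎
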